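# Correct Prior Support Information Can Raise the Recovery Threshold of Truncated $\ell_{1-2}$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated $\ell_{1-2}$ model of Xie and Liang leaves $t$ known support indices unpenalized, and its condition for uniform local recovery weakens as $t$ grows. We show that this monotonicity fails for individual signals. Let the $m\times n$ measurement matrix be Gaussian with common column correlation $r\in(0,1)$, and let $m$ and the sparsity $k$ be proportional to $n$. Let $x$ be nonnegative, with no dominant entry and with $\|x\|_1^2/(k\|x\|_2^2)\to\gamma>0$. For fixed $t$, we prove that the sharp threshold in $m/n$ for local recovery is $\psi(\gamma r/(1+rt))$, where $\psi$ is explicit and strictly decreasing. Each correct index therefore *costs* a number of measurements proportional to $n$. If the nonzero entries are exponentially distributed, the same number is the sharp threshold for global recovery. For these signals and every fixed $t$, there are sampling rates at which the difference-of-convex algorithm, with exact subproblem solutions, recovers $x$ from every starting point given $t$ correct indices, while $x$ is not even a critical point given $t+1$. We also find the threshold when $t\to\infty$ and $t/k$ has a limit below one. For independent standard Gaussian entries, in contrast, revealing more of the support, short of all of it, never lowers the probability of local recovery.

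**Keywords:** compressed sensing, truncated $\ell_{1-2}$ minimization, prior support information, phase transition, DCA.

**AMS subject classifications:** 90C26, 94A12, 60D05.

## 1 Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from measurements $y=Ax\in\mathbb R^m$ with $m<n$. Searching for the sparsest solution is intractable in general, so one minimizes a surrogate penalty over the solutions of $Az=y$.

**Relaxed models.** Basis pursuit uses the penalty $\|z\|_1$. The nonconvex penalty $\|z\|_1-\|z\|_2$ was applied to nonnegative problems with coherent dictionaries in [2]. It was developed for compressed sensing in [3], together with a difference-of-convex algorithm (DCA). Bi and Tang [4] characterized local and global recovery by this penalty in terms of $\ker A$.

**Prior support information.** If a set $T^C\subseteq\operatorname{supp}(x)$ of $t$ indices is known, one may penalize only the entries in $T$. For the $\ell_1$ norm this idea is studied in [5, 6, 7]. Its phase transition for independent Gaussian entries is known and improves with $t$; see [8]. Xie and Liang [1] study the nonconvex counterpart

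$$\min_{z\in\mathbb R^n}\ f(z):=\|z_T\|_1-\|z_T\|_2\quad\text{subject to}\quad Az=y. \tag{1}$$

They characterize local recovery of a fixed signal, and local and global recovery of all admissible sparse signals. They observe that their uniform local condition weakens as $T^C$ grows [1, Remark 2.13]. In their experiments, which use individual signals and independent Gaussian entries, eight known indices save about a fifth of the measurements.

**The question.** Does correct prior information always help model (1) on a given signal? We study this for matrices whose rows are independent with law

$$\mathcal N\big(0,\ (1-r)I+r\mathbf 1\mathbf 1^\top\big),\qquad 0<r<1. \tag{2}$$

This is a standard coherent test ensemble for nonconvex penalties; see, e.g., [9]. Let $k/n\to\rho\in(0,1)$ and let $Z$ be standard normal. Put $I_j(a)=\mathbb E(Z-a)_+^j$ and

$$\theta_t=\frac r{1+rt},\qquad \psi(\omega)=\min_{a\in\mathbb R}\Big\{\rho\big[1+(1-\omega)a^2\big]+(1-\rho)I_2(a)\Big\}\quad(0\le\omega<1). \tag{3}$$

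The function $\psi$ is strictly decreasing. Its value $\psi(0)$ is the Donoho–Tanner threshold for nonnegative signals [10].

**Contributions and outline.** The following results concern nonnegative signals and the ensemble (2), with $m$ and $k$ proportional to $n$.

1. *Local recovery.* Suppose that $t$ is fixed, no entry of $x$ dominates, and $\|x\|_1^2/(k\|x\|_2^2)\to\gamma>0$. Then the sharp threshold is $\psi(\gamma\theta_t)$, which increases strictly with $t$ (Theorem 2.5).
2. *Global recovery.* For fixed $t$ and exponentially distributed nonzero entries, the global threshold equals the local one (Theorem 2.9).
3. *Larger prior sets.* We find the threshold when $t\to\infty$ and $t/k\to\beta<1$ (Theorem 2.10). For the signals in item 1, there are sampling rates at which the model without prior information recovers $x$ locally, while all small nonempty correct prior sets fail simultaneously (Corollary 2.11).
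4. *The algorithm.* For exponential entries and fixed $t$, DCA with exact subproblem solutions has the same sharp threshold whenever $\theta_t\le1/3$. For every $r$ and $t$, one more correct index strictly increases the sampling rate it needs (Theorem 3.2).

Informally, the common component of the columns almost determines $\mathbf 1^\top z$. The $\ell_1$ norm is then almost constant on nonnegative solutions, and the $\ell_2$ term, whose gradient has length one, chooses among them. Removing a coordinate from the penalty changes the gradient of the $\ell_1$ term by another vector of length one. That change competes with the entire $\ell_2$ term.

The self-regularizing effect of positively correlated columns on nonnegative problems is known [11, 12], as is the use of a negative $\ell_2$ term on the simplex [13]. We use the Gaussian width and statistical dimension methods of [14, 15, 16], which were applied to linearly perturbed $\ell_1$ penalties in [17]. To our knowledge, the dependence on $t$ in (3) and the exact global threshold are new.

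Section 2 proves the recovery thresholds, Section 3 treats the algorithm, and Section 4 concludes.

**Notation.** We write $S=\operatorname{supp}(x)$, $k=|S|$, $K=T^C$, $t=|K|$ and $U=S\cap T$. The vector $z_\Omega$ agrees with $z$ on $\Omega$ and vanishes elsewhere. Positive and negative parts are taken entrywise, so that $z=z_+-z_-$. We put $\hat z=z_T/\|z_T\|_2$, with $\hat z=0$ if $z_T=0$. "With high probability" (w.h.p.) means with probability tending to one. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

## 2 Main Results

Except in Proposition 2.14, we assume the following. The matrix $A$ is drawn from (2) with $r$ fixed. As $n\to\infty$, we have $k/n\to\rho\in(0,1)$ and $m/n\to\delta\in(0,1)$. The signal $x\ge0$ and the set $K\subsetneq S$ are deterministic.

**Definition 2.1 (Recovery).** A vector $z$ is *feasible* if $Az=y$. The signal is *locally recovered* if it is a strict local minimizer of (1), and *globally recovered* if it is the unique global minimizer. A feasible $z$ with $z_T\ne0$ is *critical* if it minimizes $z'\mapsto\|z'_T\|_1-\langle\hat z,z'\rangle$ over the feasible set.

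This convex function majorizes $f$ and agrees with it at $z$. Hence a local minimizer with $z_T\neq0$ is critical.

**Definition 2.2 (Signal classes).** The signal has *profile* $\gamma\in(0,1]$ if

$$\frac{\|x\|_1^2}{k\|x\|_2^2}\to\gamma\qquad\text{and}\qquad\frac{\|x\|_\infty}{\|x\|_2}\to0.$$

It is *exponential* if the empirical law of $(\sqrt k\,x_i/\|x\|_2)_{i\in S}$ converges weakly to the law of an exponential variable $X$ with rate $\sqrt2$.

These laws all have second moment one, so the squares are uniformly integrable and an exponential signal has profile $1/2$. Signals with i.i.d. exponential nonzero entries are almost surely exponential. After scaling, they are uniformly distributed on the simplex with support $S$.

The minimizer $a_\omega$ in (3) is unique and satisfies

$$\rho(1-\omega)a_\omega=(1-\rho)I_1(a_\omega). \tag{4}$$

Thus $a_\omega>0$, the function $\psi$ is strictly decreasing, and $\rho<\psi<1$.

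We normalize $\|x_T\|_2=1$ and write $u=x_T$ and $\theta=\theta_t$. Let $\mu=\sqrt{r/(1-r)}$. We lift $h\in\mathbb R^n$ to $\tilde h\in\mathbb R^{n+1}$ by appending the coordinate $\tilde h_0=\mu\mathbf 1^\top h$. We may then realize $A$ as

$$Ah=\sqrt{1-r}\,\Gamma\tilde h,$$

where $\Gamma\in\mathbb R^{m\times(n+1)}$ has independent standard normal entries.

Let $K_0=K\cup\{0\}$. Let $\xi$ equal $1$ on $K$, $-1/\mu$ at index $0$, and $0$ on $T$. The lifted vectors are exactly the $v\in\mathbb R^{n+1}$ with $\mathbf 1^\top v_T+\langle\xi,v\rangle=0$. With $\nu=\|\xi\|_2^2=t+1/r-1$, this gives

$$\theta=\frac1{1+\nu},\qquad \|\tilde h\|_2^2\ge\|h_T\|_2^2+\frac{(\mathbf 1^\top h_T)^2}{\nu}. \tag{5}$$

Throughout, $g$ is an auxiliary standard normal vector in $\mathbb R^{n+1}$.

**Lemma 2.3 ([14, 15, 16]).**

(i) *Let $\mathcal H\subseteq\mathbb R^n\setminus\{0\}$ be deterministic. If $\sup_{h\in\mathcal H}\langle g,\tilde h\rangle/\|\tilde h\|_2\le\sqrt{nd}+o_P(\sqrt n)$ for some $d<\delta$, then $\mathcal H\cap\ker A=\emptyset$ w.h.p.*

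(ii) *Let $\mathcal C\subseteq\mathbb R^n$ be a closed convex cone. Let $\Delta(\mathcal C)$ be the expected squared norm of the projection of $g$ onto $\{\tilde h:h\in\mathcal C\}$. If $\Delta(\mathcal C)\ge m+s$ with $s>0$, then*
$$\mathbb P(\mathcal C\cap\ker A=\{0\})\le4e^{-s^2/(8(n+1))}.$$

*Proof.* Let $\Omega$ be a subset of the unit sphere. Gordon's theorem states that, with probability at least $1-e^{-s^2/2}$,
$$\inf_{v\in\Omega}\|\Gamma v\|_2\ge\sqrt{m-1}-\mathbb E\sup_{v\in\Omega}\langle g,v\rangle-s.$$
The supremum in (i) is at most $\|g\|_2$. By uniform integrability, its expectation is at most $\sqrt{nd}+o(\sqrt n)$, which proves (i). Part (ii) is [16, Theorem I and Proposition 2.4], applied to the uniformly random subspace $\ker\Gamma$. $\square$

### 2.1 Local Minimization

Define
$$F(h)=\mathbf 1^\top h_U+\|h_{S^C}\|_1-\langle u,h\rangle=\mathbf 1^\top h_T+2\|(h_{S^C})_-\|_1-\langle u,h\rangle. \tag{6}$$
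By [1, Theorem 2.4], $x$ is locally recovered if and only if $F>0$ on $\ker A\setminus\{0\}$. The function $F$ is also the directional derivative of $\|z_T\|_1-\langle u,z\rangle$ at $x$. Hence $x$ is not critical if $\ker A$ contains a nonzero element of the closed convex cone
$$\mathcal C_K=\{h:F(h)+\|h\|_2/n\le0\}.$$

For $a>0$, let $w$ be the vector supported on $T$ with
$$w_i=g_i-a\quad(i\in U),\qquad w_i=(g_i-a)_+\quad(i\in S^C). \tag{7}$$

**Lemma 2.4 (A descent direction).** *Suppose that $t=o(n)$ and $\theta\|u\|_1^2/k\to\omega$. Take $a=a_\omega$ and $L=\theta a\|u\|_1$. Then*
$$\|w+Lu\|_2^2+\nu L^2=n\psi(\omega)+o_P(n), \tag{8}$$
*and $\liminf\Delta(\mathcal C_K)/n\ge\psi(\omega)$.*

*Proof.* The law of large numbers and (4) give
$$\|w\|_2^2=n\big(\psi(\omega)+\rho\omega a^2\big)+o_P(n),\qquad \mathbf 1^\top w=-n\rho\omega a+o_P(n).$$
Also $\langle w,u\rangle=-L/\theta+O_P(1)$ and $L^2/\theta=n\rho\omega a^2+o(n)$. Since $1+\nu=1/\theta$, expanding the square proves (8).

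Set $h_T=w+Lu+\zeta\mathbf 1_U$. This vector is nonnegative on $S^C$, so $F(h)=\mathbf 1^\top h_T-\langle u,h\rangle$. At $\zeta=0$ this quantity is $o_P(n)$, and its slope in $\zeta$ is $|U|-\|u\|_1\sim k$. We can therefore choose $\zeta=o_P(1)$ so that $F(h)=-1$. Then
$$\mathbf 1^\top h_T=\langle u,h\rangle-1=-\nu L+o_P(\sqrt n).$$

Complete $h_T$ to a lifted vector by setting $\tilde h_{K_0}=-(\mathbf 1^\top h_T)\xi/\nu$. Since $\nu\ge1/r-1$ and $\nu L^2=O(n)$, this part has squared norm $\nu L^2+o_P(n)$. By (8), $\|\tilde h\|_2^2=n\psi(\omega)+o_P(n)$. In particular, $h\in\mathcal C_K$ w.h.p.

Both $\langle g,u\rangle$ and $\langle g,\xi\rangle/\sqrt\nu$ are standard normal. Hence
$$\langle g,\tilde h\rangle=\langle g,w\rangle+o_P(n)=\|w\|_2^2+a\mathbf 1^\top w+o_P(n)=n\psi(\omega)+o_P(n).$$
The projection of $g$ onto a closed convex cone containing $\tilde h$ has norm at least $\langle g,\tilde h\rangle/\|\tilde h\|_2$. The second assertion follows. $\square$

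For the upper bounds we use the following consequence of (5). If $t$ and $a$ are fixed, then uniformly in $h$,
$$\langle g,\tilde h\rangle\le\langle g-a\mathbf 1,h_T\rangle+\big(a\sqrt\nu+\|g_{K_0}\|_2\big)\|\tilde h\|_2=\langle g-a\mathbf 1,h_T\rangle+O_P(1)\|\tilde h\|_2. \tag{9}$$

**Theorem 2.5 (Local threshold).** *Let $x$ have profile $\gamma$, and let $t\ge0$ be fixed.*

(i) *If $\delta>\psi(\gamma\theta_t)$, then $x$ is locally recovered w.h.p.*

(ii) *If $\delta<\psi(\gamma\theta_t)$, then w.h.p. $x$ is not critical.*

*Proof.* Since $t$ is fixed and no entry dominates, $\|u\|_1^2/k\to\gamma$. Lemma 2.4 applies with $\omega=\gamma\theta$, and Lemma 2.3(ii) gives (ii).

For (i), let $F(h)\le0$. By (5) and (6),
$$\langle u,h\rangle-\mathbf 1^\top h_T\ge0,\qquad \|(h_{S^C})_-\|_1\le(1+\sqrt\nu)\|\tilde h\|_2.$$
Moreover,
$$\langle g-a\mathbf 1,h_T\rangle\le\langle w,h\rangle+(\|g\|_\infty+a)\|(h_{S^C})_-\|_1,$$
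and $\|g\|_\infty=O_P(\sqrt{\log n})$. By (5) and the Cauchy–Schwarz inequality,
$$\langle w,h\rangle\le\langle w+Lu,h\rangle-L\mathbf 1^\top h_T\le\big(\|w+Lu\|_2^2+\nu L^2\big)^{1/2}\|\tilde h\|_2.$$
In view of (8) and (9), Lemma 2.3(i) applies to $\{h\ne0:F(h)\le0\}$ with $d=\psi(\gamma\theta)$. $\square$

### 2.2 Global Minimization

Global recovery requires control of competitors at every distance from $x$. We reduce a competitor to three numbers: its norm $R$, its cosine $c$ with the signal, and its correlation $p$ with a Gaussian vector. The second part of each of the next three lemmas is used in Section 3.

**Lemma 2.6 (A scalar estimate).** *Let $B,\nu>0$, $D\in\mathbb R$ and $\theta=1/(1+\nu)$. Let $J,N:[0,\infty)\to[0,\infty)$ satisfy*
$$N(\lambda)^2=D-2\lambda B+\lambda^2-J(\lambda). \tag{10}$$
*Suppose that $R\ge0$, $|c|\le1$, $Q>0$, $Rp+B>0$, and*
$$p+\lambda c\le N(\lambda)\quad\text{for all }\lambda\ge0. \tag{11}$$
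*Put $V=(Rp+B)^2/Q$ and*
$$E_1=\inf_{\lambda>0}\Big\{J(\lambda)+\theta\big(\lambda-N(\lambda)\big)_+^2\Big\},\qquad E_2=\inf_{\lambda>0}\Big\{J(\lambda)+\theta\Big(B-\frac{D-J(\lambda)}\lambda\Big)_+^2\Big\}.$$

(i) *If $Q\ge R^2-2Rc+1+(1-R)_+^2/\nu$, then $V\le D-E_1$.*

(ii) *If $Q\ge R^2-2Rc+1+(c-R)_+^2/\nu$, then $V\le\max\{D+B^2-J(0),\,B^2,\,D-E_2\}$.*

*Proof.* (i) Take $\lambda=(Rp+B)/Q$, and abbreviate $N=N(\lambda)$ and $J=J(\lambda)$. By (11) and then (10),
$$\begin{aligned}
V&=2\lambda(Rp+B)-\lambda^2Q\\
&\le2\lambda RN+2\lambda B-\lambda^2(R^2+1)-(\lambda-\lambda R)_+^2/\nu\\
&=D-J-(\lambda R-N)^2-(\lambda-\lambda R)_+^2/\nu.
\end{aligned}$$
We have $(\lambda-N)_+\le|\lambda R-N|+(\lambda-\lambda R)_+$. By Cauchy–Schwarz, the last two subtracted terms sum to at least $\theta(\lambda-N)_+^2$.

(ii) We distinguish three cases.

*Case 1: $c\le0$.* Then $Q\ge1+R^2$ and $p\le N(0)$. Hence $V\le B^2+N(0)^2=D+B^2-J(0)$.

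*Case 2: $p\le-cB$.* Then $Rp+B\le B(1-Rc)$ and $(1-Rc)^2\le Q$, so $V\le B^2$. This case includes $c=1$, as one sees by letting $\lambda\to\infty$ in (11).

*Case 3: $0<c<1$ and $p>-cB$.* Put
$$\lambda=\frac{B+cp}{1-c^2}>0,\qquad \Pi=p^2+\lambda^2(1-c^2).$$
Write $Rp+B=(B+cp)+(R-c)p$, and note that $Q\ge(1-c^2)+(R-c)^2+(c-R)_+^2/\nu$. Applying Cauchy–Schwarz separately for $p\ge0$ and for $p<0$, with $1+1/\nu=1/(1-\theta)$, gives
$$V\le\Pi-\theta p_-^2.$$
Next, $p+\lambda c=(p+cB)/(1-c^2)>0$ and $(p+\lambda c)^2=\Pi-2\lambda B+\lambda^2$. Thus (10) and (11) give $\Pi\le D-J(\lambda)$. Finally, $\lambda B-\Pi=-\lambda cp-p^2\le\lambda p_-$, so
$$p_-\ge B-\frac{D-J(\lambda)}\lambda.$$
Together these inequalities give $V\le D-E_2$. $\square$

The next lemma is where the exponential law enters. Define
$$\tau(\theta)=\min_{\varepsilon\ge0}\big\{2\varepsilon+\theta(1-3\varepsilon)_+^2\big\}=\begin{cases}\theta,&0<\theta\le1/3,\\[2pt] \dfrac23-\dfrac1{9\theta},&1/3<\theta<1.\end{cases} \tag{12}$$

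**Lemma 2.7 (Exponential magnitudes).** *Let $0<\theta<1$, $0<\omega\le1/2$ and $a=a_\omega$. With $X$ and $Z$ independent, set*
$$B=\frac a{\sqrt2},\qquad D=1+a^2+\frac{1-\rho}\rho I_2(a),\qquad J(\lambda)=\mathbb E(a-Z-\lambda X)_+^2,$$
$$N(\lambda)^2=\mathbb E(Z-a+\lambda X)_+^2+\frac{1-\rho}\rho I_2(a).$$
*Then (10) holds and $J(0)\ge a^2$. Moreover:*

(i) *if $\omega=\theta/2$, then $E_1\ge\omega a^2$;*

(ii) *if $\omega=\tau(\theta)/2$, then $E_2\ge\omega a^2$.*

*Proof.* Identity (10) follows from $\mathbb EX=1/\sqrt2$ and $\mathbb EX^2=1$.

By (4), $D=1+a^2+(1-\omega)\chi$, where $\chi=aI_2(a)/I_1(a)$. Gaussian integration by parts gives $I_3+aI_2=2I_1$. Together with $I_2^2\le I_1I_3$, this yields $\chi+\chi^2/a^2\le2$. Since $\chi^2/a^2\ge2\chi/3-a^2/9$, we obtain
$$\chi\le2,\qquad\chi\le\frac65+\frac{a^2}{15}. \tag{13}$$

Let $M_j=\mathbb E(a-Z)_+^j$. Then $M_1\ge a$ and $M_3\ge\mathbb E(a-Z)^3=a^3+3a$. Gaussian integration by parts gives $M_2\ge aM_1$ and $M_3=aM_2+2M_1$. Hence $J(0)=M_2\ge a^2$ and $aM_3/M_2\le a^2+2$.

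The ratio $\mathbb E(b-Z)_+^3/\mathbb E(b-Z)_+^2$ is the mean of the density proportional to $s^2e^{bs-s^2/2}$ on $s>0$. It is therefore nondecreasing in $b$. Integrating by parts against the density of $X$, and then using this monotonicity, we get
$$M_3-\frac{3\lambda}{\sqrt2}J(\lambda)=\mathbb E(a-Z-\lambda X)_+^3\le\frac{M_3}{M_2}J(\lambda).$$
Fix $\lambda>0$, and write $J=J(\lambda)$ and $\varepsilon=J/a^2>0$. Dividing by $a$ and inserting the moment bounds gives
$$3\varepsilon\lambda B\ge(1-\varepsilon)(a^2+2)+1. \tag{14}$$
If $\varepsilon\ge\omega$, the expressions defining $E_1$ and $E_2$ are already at least $\omega a^2$. Assume therefore that $\varepsilon<\omega$.

(i) Write $\varepsilon=\theta(1-v^2)/2$ with $0<v<1$. Then $J+\theta v^2B^2=\theta B^2=\omega a^2$, so it suffices to prove $\lambda-N(\lambda)\ge vB$.

We have $1-\varepsilon\ge(1+v^2)/2$ and $(1+v^2)/(1+v)\ge4/5$. Hence (14) gives
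$$2\theta\lambda B(1-v)\ge\frac4{3(1+v)}\Big[\frac{1+v^2}2(a^2+2)+1\Big]\ge\frac{8a^2+26}{15}.$$
On the other hand, (13) gives
$$\theta(D-\theta B^2)=\theta+\theta\Big(1-\frac\theta2\Big)(a^2+\chi)\le1+\frac{a^2+\chi}2\le\frac{8a^2+24}{15}.$$
Consequently,
$$2\lambda B(1-v)\ge D-\theta B^2\ge D-J-v^2B^2.$$
By (10), this implies $N(\lambda)^2\le(\lambda-vB)^2$. Since $D-\theta B^2\ge B^2$, it also implies $\lambda\ge B/(2(1-v))\ge vB$. Thus $N(\lambda)\le\lambda-vB$.

(ii) By (13), the inequality $\varepsilon<\omega$, and (14),
$$D-J\le1+(1-\varepsilon)a^2+2(1-\omega)\le3\varepsilon\lambda B.$$
The expression defining $E_2$ is therefore at least $B^2[2\varepsilon+\theta(1-3\varepsilon)_+^2]\ge B^2\tau(\theta)=\omega a^2$. $\square$

All competitors that we need to consider lie in the set
$$\mathcal G=\big\{h\ne0:\ \|(x+h)_T\|_1-\|x_T\|_1\le2\|\tilde h\|_2\big\}.$$
For $z=x+h$, put $R=\|z_T\|_2$ and $c=\langle\hat z,u\rangle$. Then
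$$\|h_T\|_2^2=R^2-2Rc+1,\qquad \|z_T\|_1-\|x_T\|_1=\mathbf 1^\top h_T+2\|(z_T)_-\|_1. \tag{15}$$

**Lemma 2.8 (Gaussian width).** *Let $x$ be exponential, and let $t$ be fixed. Uniformly over $h\in\mathcal G$ and $Q\ge\|\tilde h\|_2^2$, the bound*
$$\langle g,\tilde h\rangle\le\big(\sqrt{\psi(\omega)}+o_P(1)\big)\sqrt{nQ}$$
*holds in each of the following cases:*

(i) *$\omega=\theta/2$ and $Q\ge\|h_T\|_2^2+(1-R)_+^2/\nu$;*

(ii) *$\omega=\tau(\theta)/2$ and $Q\ge\|h_T\|_2^2+(c-R)_+^2/\nu$.*

*Proof.* Let $a=a_\omega$ and $q=(g-a\mathbf 1)_T/\sqrt k$. With $w$ as in (7), define
$$B_n=-\langle q,u\rangle,\qquad D_n=\|w\|_2^2/k,\qquad N_n(\lambda)=\|(q+\lambda u)_+\|_2,$$
$$J_n(\lambda)=\frac1k\sum_{i\in U}\big(a-g_i-\lambda\sqrt k\,u_i\big)_+^2.$$
These quantities satisfy (10) exactly and do not depend on $h$.

Put $p=\langle q,\hat z_+\rangle$. Since $u\ge0$, we have $p+\lambda c\le\langle q+\lambda u,\hat z_+\rangle\le N_n(\lambda)$ for all $\lambda\ge0$, which is (11). By (5) and (15), $\|(z_T)_-\|_1\le(1+\sqrt\nu)\|\tilde h\|_2$ on $\mathcal G$. Thus (9) gives
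$$\langle g,\tilde h\rangle\le\sqrt k\,(Rp+B_n)+O_P(\sqrt{\log n})\|\tilde h\|_2. \tag{16}$$

We now compare with the quantities of Lemma 2.7. All limits are in probability. The law of large numbers gives $B_n\to B$ and $D_n\to D$. For fixed $\lambda$, the mean of $J_n(\lambda)$ tends to $J(\lambda)$ by weak convergence, and its variance is $O(1/k)$. The functions $J_n$ are nonnegative and nonincreasing, and $J$ is continuous with limit zero at infinity. Hence $J_n\to J$ uniformly on $[0,\infty)$.

By (10), $|N_n^2-N^2|\le o_P(1)(1+\lambda)$. Since $N(\lambda)/(1+\lambda)$ is bounded away from zero, $N_n\to N$ uniformly as well.

Finally, $D-J(\lambda)\ge N(0)^2>0$. So the positive part in $E_2$ vanishes on a fixed interval $(0,\lambda_0]$, and w.h.p. so does its empirical version. On $[\lambda_0,\infty)$ the empirical version converges uniformly. The empirical versions of $E_1$ and $E_2$ therefore converge to $E_1$ and $E_2$.

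If $Rp+B_n\le0$, the claim follows from (16). Otherwise apply Lemma 2.6 to the empirical quantities, and then Lemma 2.7. In case (ii), both $B^2$ and $D+B^2-J(0)$ are at most $D-a^2/2\le D-\omega a^2$. In both cases we obtain
$$\frac{(Rp+B_n)^2}Q\le D-\omega a^2+o_P(1)=\frac{\psi(\omega)}\rho+o_P(1).$$
Substitution into (16) completes the proof. $\square$

**Theorem 2.9 (Global threshold).** *Let $x$ be exponential, let $t\ge0$ be fixed, and put*
$$\delta_t^*=\psi\Big(\frac r{2(1+rt)}\Big).$$
*If $\delta>\delta_t^*$, then $x$ is globally recovered w.h.p. If $\delta<\delta_t^*$, then w.h.p. $x$ is not critical. Moreover, $\delta_0^*<\delta_1^*<\delta_2^*<\cdots$.*

*Proof.* Failure follows from Theorem 2.5 with $\gamma=1/2$. The strict ordering follows from the monotonicity of $\psi$.

For success, suppose that $h\ne0$ and $f(x+h)\le f(x)$. By (15),
$$\mathbf 1^\top h_T\le\|z_T\|_1-\|x_T\|_1\le R-1\le\|h_T\|_2.$$
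Hence $h\in\mathcal G$ and $|\mathbf 1^\top h_T|\ge(1-R)_+$. By (5), Lemma 2.8(i) applies with $Q=\|\tilde h\|_2^2$. Lemma 2.3(i) shows that w.h.p. no such $h$ lies in $\ker A$. $\square$

### 2.3 Growing Prior Sets

For $0\le\beta<1$, define
$$\Psi(\beta)=\inf_{a,b\in\mathbb R}\Big\{\rho\Big[1+(1-\beta)a^2+\beta\frac{(a-b)^2}4\Big]+(1-\rho)\big[I_2(a)+I_2(b)\big]\Big\}. \tag{17}$$
Then $\Psi(0)=\psi(0)$ and $\Psi(\beta)\ge\psi(\beta)$. The next theorem needs no assumption on the magnitudes of the nonzero entries.

**Theorem 2.10.** *Suppose that $t/k\to\beta\in[0,1)$.*

(i) *If $\delta>\Psi(\beta)$, then w.h.p. $\mathcal G\cap\ker A=\emptyset$, and so $x$ is globally recovered.*

(ii) *If $t\to\infty$, then $\liminf\Delta(\mathcal C_K)/n\ge\Psi(\beta)$. If also $\delta<\Psi(\beta)$, then w.h.p. $x$ is not critical.*

(iii) *$\Psi(\beta)>\psi(0)$ for all sufficiently small $\beta>0$.*

*Proof.* Write $\sigma=(a-b)/2$ and $L=(a+b)/2$. For $\beta>0$ the infimum in (17) is attained, and the minimizer satisfies
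$$\rho(1-\beta)a=(1-\rho)[I_1(a)+I_1(b)],\qquad\rho(1-\beta)a+\rho\beta\sigma=(1-\rho)[I_1(a)-I_1(b)]. \tag{18}$$
Thus $a>0$ and $\sigma<0$, so $0<a<b$. For $\beta=0$ the infimum is approached with $a=a_0$ and $b\to\infty$.

Given $a,b>0$, define $w'\in\mathbb R^n$ by
$$w'_i=\begin{cases}g_i-a,&i\in U,\\ g_i-\sigma,&i\in K,\\ (g_i-a)_+-(-g_i-b)_+,&i\in S^C.\end{cases}$$
Then $\|w'\|_2^2/n$ converges in probability to the expression in (17). For $1\le i\le n$ we have $g_i=w'_i+Ls_i+\sigma$, where $s=1$ on $U$ and $s=0$ on $K$. On $S^C$ we have $|s_i|\le1$ and $s_iw'_i=|w'_i|$. In particular, $s$ is a subgradient of $z\mapsto\|z_T\|_1$ at $x$.

(i) For $h\in\mathcal G$ we have $\langle s,h\rangle\le2\|\tilde h\|_2$, and therefore
$$\langle g,\tilde h\rangle\le\big(\|w'\|_2+2L+|\sigma|/\mu+|g_0|\big)\|\tilde h\|_2.$$
Choose $a,b>0$ so that the expression in (17) is below $\delta$, and apply Lemma 2.3(i). Global recovery follows because every $h\ne0$ with $f(x+h)\le f(x)$ belongs to $\mathcal G$.

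(ii) If $\beta=0$, then $\theta\to0$ and Lemma 2.4 applies with $\omega=0$.

If $\beta>0$, take the minimizing $a,b$. Equations (18) give $\langle s,w'\rangle=o_P(n)$ and $\mathbf 1^\top w'=o_P(n)$. Hence $F(w')=\langle s-u,w'\rangle=o_P(n)$. We can therefore choose $\zeta,\zeta'=o_P(1)$ so that $h=w'+\zeta\mathbf 1_U+\zeta'\mathbf 1_K$ satisfies $F(h)=-1$ and $\mathbf 1^\top h=0$. Both $\|\tilde h\|_2^2$ and $\langle g,\tilde h\rangle$ then equal $n\Psi(\beta)+o_P(n)$. Conclude as in Lemma 2.4, and apply Lemma 2.3(ii).

(iii) Let $0<\beta\le1/2$. Since $\Psi\le1$, the minimizer satisfies $a\le\bar a:=\sqrt{2/\rho}$. Moreover,
$$\Psi(\beta)\ge\psi(0)+\rho\beta\big[(b-a)^2/4-a^2\big]+(1-\rho)I_2(b).$$
If $b>3\bar a$, both added terms are positive. Otherwise their sum is at least $(1-\rho)I_2(3\bar a)-2\beta$, which is positive for small $\beta$. $\square$

Part (i) with $t=0$ also shows that basis pursuit recovers $x$ w.h.p. when $\delta>\psi(0)$. So when a small positive fraction of the support is known, model (1) needs more measurements than basis pursuit needs with no prior information.

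### 2.4 Consequences: The Cost of Correct Information

The design of rules that choose $K$ from the data is left open in [1]. The last assertion below covers every rule that returns a small nonempty set of correct indices.

**Corollary 2.11 (Simultaneous failure).** *Let $x$ have profile $\gamma$. Put $\omega_1=\gamma r/(1+r)$ and suppose that*
$$\psi(\gamma r)<\delta<\psi(\omega_1).$$

(i) *With $K=\emptyset$, the signal is locally recovered w.h.p. If it is exponential, it is globally recovered w.h.p.*

(ii) *There is $c_1>0$ such that, for large $n$ and each $K\subset S$ with $1\le|K|\le\omega_1k$, the probability that $x$ is critical is at most $4e^{-c_1n}$.*

(iii) *There is $\varepsilon>0$ such that w.h.p. $x$ is not critical for any $K\subset S$ with $1\le|K|\le\varepsilon k$.*

*Proof.* Part (i) follows from Theorems 2.5 and 2.9.

For (ii), choose for each $n$ a set in the stated range that minimizes $\Delta(\mathcal C_K)$. Every subsequence has a further subsequence on which either $t\ge1$ is constant, or $t\to\infty$ and $t/k\to\beta\le\omega_1$. By Lemma 2.4 and Theorem 2.10(ii), the lower limit of $\Delta(\mathcal C_K)/n$ is then at least $\psi(\gamma\theta_t)$ or $\Psi(\beta)$, respectively. Both numbers are at least $\psi(\omega_1)>\delta$. Lemma 2.3(ii) gives (ii).

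For (iii), take $\varepsilon\le\omega_1$ so small that, for large $n$, $S$ has at most $e^{c_1n/2}$ subsets of size at most $\varepsilon k$. Then apply a union bound. $\square$

**Remark 2.12 (Size of the loss).** Take $\rho=0.1$, $r=0.8$ and an exponential signal. Evaluating (3) gives $\delta_0^*\approx0.227$, $\delta_1^*\approx0.246$ and $\delta_8^*\approx0.261$.

Since $\log I_2(a)\sim-a^2/2$ as $a\to\infty$, we have $\psi(\omega)\sim2(1-\omega)\rho\log(1/\rho)$ as $\rho\to0$. In this limit, the first correct index multiplies the global threshold for exponential signals by
$$\frac{2+r}{(1+r)(2-r)},$$
which tends to $3/2$ as $r\to1$. For signals with equal nonzero entries, it multiplies the local threshold by $1/(1-r^2)$. Hence no constant factor bounds the cost of one correct index for local recovery.

**Remark 2.13 (Imposing nonnegativity).** Theorems 2.5 and 2.9 remain true if the constraint $z\ge0$ is added to (1). Success passes to the smaller feasible set. For failure, the direction in Lemma 2.4 is nonnegative on $S^C$, so the same proof applies to $\mathcal C_K\cap\{h:h_{S^C}\ge0\}$.

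Correlation is necessary for the loss in Theorem 2.5. For the ensemble used in the experiments of [1], local recovery is monotone in every dimension.

**Proposition 2.14 (Independent entries).** *Let $A$ have independent standard normal entries, and let $x$ be any fixed vector, with arbitrary signs. If $K\subseteq K'\subsetneq S$, then local recovery with $K'$ is at least as probable as with $K$.*

*Proof.* Put $d=\operatorname{sign}(x_T)-x_T/\|x_T\|_2$. Applying [1, Theorem 2.4] to $\pm h$, local recovery is equivalent to
$$|\langle d,h_S\rangle|<\|h_{S^C}\|_1\quad\text{for all }h\in\ker A\setminus\{0\}.$$
The law of $A$ is invariant under orthogonal transformations of the coordinates in $S$. The probability of this event is therefore a nonincreasing function of
$$\|d\|_2^2=|U|+1-2\varrho(U),\qquad\text{where }\varrho(U)=\|x_U\|_1/\|x_U\|_2.$$
Let $U'\ne\emptyset$ be obtained by deleting one index from $U$. Cauchy–Schwarz and $\varrho(U')\ge1$ give $\varrho(U)\le\sqrt{\varrho(U')^2+1}<\varrho(U')+1/2$. So each deletion decreases $\|d\|_2$. $\square$

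## 3 The Numerical Algorithm

The outer iteration of [1, Algorithm 1] is
$$z^{j+1}\in\arg\min\big\{\|z_T\|_1-\langle\hat z^j,z\rangle:\ Az=y\big\}. \tag{19}$$
Each subproblem is a feasible linear program with nonnegative objective, so it has a solution. We assume that it is solved exactly, with ties broken arbitrarily. For $0<\eta\le1$, writing $z=x+h$, set
$$\mathcal H_\eta=\big\{h\ne0:\ \|z_T\|_1-\|x_T\|_1-\langle\hat z,h\rangle\le\eta\|\tilde h\|_2\big\}\subseteq\mathcal G.$$

**Lemma 3.1.** *Suppose that $\mathcal H_\eta\cap\ker A=\emptyset$ and that $\|z_T\|_2\ge c_0>0$ for all feasible $z$. Then $x$ is the unique global minimizer and the unique critical point. From every $z^0$, iteration (19) satisfies $z^j=x$ for all $j\ge1+4/(c_0\eta^2)$.*

*Proof.* Every feasible $z\ne x$ satisfies
$$f(z)=\|z_T\|_1-\langle\hat z,z\rangle>\|x_T\|_1-\langle\hat z,x\rangle+\eta\|z-x\|_2. \tag{20}$$
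Thus $z$ is not critical. Since $\langle\hat z,x\rangle\le1$, we also have $f(z)>f(x)$.

Comparing $z^1$ with $x$ in (19) gives $f(z^1)\le f(x)+2$. For $j\ge1$, comparing $z^{j+1}$ with $z^j$ gives
$$f(z^j)\ge f(z^{j+1})+\tfrac12\|z_T^{j+1}\|_2\,\|\hat z^{j+1}-\hat z^j\|_2^2.$$
In particular, the iteration stays at $x$ once it reaches it.

Suppose that $h=z^{j+1}-x\ne0$. By (19) and (20), $\eta\|h\|_2<\langle\hat z^j-\hat z^{j+1},h\rangle$. Hence $\|\hat z^j-\hat z^{j+1}\|_2>\eta$, and this step lowers $f$ by more than $c_0\eta^2/2$. The total decrease after $z^1$ is at most $2$, which proves the bound. $\square$

**Theorem 3.2 (Threshold for DCA).** *Let $x$ be exponential, let $t\ge0$ be fixed, and put $\bar\delta_t=\psi(\tau(\theta_t)/2)$.*

(i) *If $\delta>\bar\delta_t$, then w.h.p. $x$ is the unique critical point, and (19) reaches $x$ from every starting point in a number of iterations bounded independently of $n$.*

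(ii) *If $\delta<\delta_t^*$, then w.h.p. no sequence generated by (19) converges to $x$.*

(iii) *We have $\delta_t^*\le\bar\delta_t<\delta_{t+1}^*$. Moreover, $\bar\delta_t=\delta_t^*$ whenever $\theta_t\le1/3$, and in particular whenever $t\ge2$ or $r\le1/3$.*

*Proof.* (i) Let $h\in\mathcal H_\eta$. Since $\langle\hat z,h\rangle=R-c$, (15) gives $(c-R)_+\le|\mathbf 1^\top h_T|+\eta\|\tilde h\|_2$. By (5) and the triangle inequality in $\mathbb R^2$, Lemma 2.8(ii) applies with
$$Q=(1+\eta/\sqrt\nu)^2\|\tilde h\|_2^2.$$
Choose $\eta$ so that $(1+\eta/\sqrt\nu)^2\bar\delta_t<\delta$. Lemma 2.3(i) gives $\mathcal H_\eta\cap\ker A=\emptyset$ w.h.p.

Let $P$ be the projection onto the orthogonal complement of the columns of $\Gamma$ indexed by $K_0$. It is independent of the submatrix $\Gamma_T$, and every feasible $z$ satisfies $P\Gamma_Tz_T=P\Gamma_Tu$. The squared norm of the right side is chi-squared with $m-t-1$ degrees of freedom. Also, $\|\Gamma_T\|_{\rm op}\le3\sqrt n$ w.h.p. Hence w.h.p. every feasible $z$ has $\|z_T\|_2\ge\sqrt\delta/4$, and Lemma 3.1 applies.

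(ii) If $z^j\to x$, then $\hat z^j\to u$. Passing to the limit in (19) shows that $x$ is critical, which Theorem 2.9 excludes w.h.p.

(iii) We have $\tau(\theta)\le\theta$, with equality for $\theta\le1/3$. Since $\theta_{t+1}=\theta_t/(1+\theta_t)$, it remains to prove $\tau(\theta)>\theta/(1+\theta)$ for $1/3<\theta<1$. With $s=1/\theta\in(1,3)$, this reads $(2/3-s/9)(1+s)>1$. The left side is concave in $s$, with endpoint values $10/9$ and $4/3$. $\square$

For every $\delta$ in the nonempty interval $(\bar\delta_t,\delta_{t+1}^*)$, the algorithm therefore succeeds w.h.p. from every starting point with $t$ correct indices, and converges to $x$ from none with $t+1$.

## 4 Conclusion

For nonnegative signals with positive profile and equicorrelated Gaussian measurements, a fixed number $t$ of correct indices acts on the local threshold by replacing the correlation $r$ with $r/(1+rt)$. For exponential signals the same law gives the global threshold. The monotonicity of the uniform condition in [1] thus cannot be extended to individual signals and general matrices. It does extend to the probability of local recovery under independent Gaussian entries.

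Two questions remain open. For fixed $t$, we have determined the global threshold only for exponential magnitudes. When $\theta_t>1/3$, which requires $t\le1$, we have only located the threshold of the algorithm between $\delta_t^*$ and $\bar\delta_t$.

## References

[1] S. Xie and K. Liang, Recovery of $k$-sparse signals via truncated $\ell_{1-2}$ minimization with prior support information, Research Square preprint (2026), doi:10.21203/rs.3.rs-11258202/v1.

[2] E. Esser, Y. Lou and J. Xin, A method for finding structured sparse solutions to nonnegative least squares problems with applications, *SIAM J. Imaging Sci.*, 6 (2013), 2010–2046.

[3] P. Yin, Y. Lou, Q. He and J. Xin, Minimization of $\ell_{1-2}$ for compressed sensing, *SIAM J. Sci. Comput.*, 37 (2015), A536–A563.

[4] N. Bi and W.-S. Tang, A necessary and sufficient condition for sparse vector recovery via $\ell_1-\ell_2$ minimization, *Appl. Comput. Harmon. Anal.*, 56 (2022), 337–350.

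[5] N. Vaswani and W. Lu, Modified-CS: modifying compressive sensing for problems with partially known support, *IEEE Trans. Signal Process.*, 58 (2010), 4595–4607.

[6] Y. Wang and W. Yin, Sparse signal reconstruction via iterative support detection, *SIAM J. Imaging Sci.*, 3 (2010), 462–491.

[7] M. P. Friedlander, H. Mansour, R. Saab and Ö. Yılmaz, Recovering compressively sampled signals using partial support information, *IEEE Trans. Inform. Theory*, 58 (2012), 1122–1134.

[8] M. Stojnic, Partial $\ell_1$ optimization in random linear systems – phase transitions and large deviations, arXiv:1612.07435.

[9] Y. Rahimi, C. Wang, H. Dong and Y. Lou, A scale-invariant approach for sparse signal recovery, *SIAM J. Sci. Comput.*, 41 (2019), A3649–A3672.

[10] D. L. Donoho and J. Tanner, Neighborliness of randomly projected simplices in high dimensions, *Proc. Natl. Acad. Sci. USA*, 102 (2005), 9452–9457.

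[11] M. Slawski and M. Hein, Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization, *Electron. J. Stat.*, 7 (2013), 3004–3056.

[12] R. Kueng and P. Jung, Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements, arXiv:1603.07997.

[13] P. Li, S. S. Rangapuram and M. Slawski, Methods for sparse and low-rank recovery under simplex constraints, *Statist. Sinica*, 30 (2020), 557–577.

[14] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, Springer, 1988, 84–106.

[15] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.*, 12 (2012), 805–849.

[16] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference*, 3 (2014), 224–294; arXiv:1303.6672.

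[17] X. Zhang, W. Cui and Y. Liu, Compressed sensing with prior information via maximizing correlation, arXiv:1705.07695.
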